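# A SHORT PROOF OF THE SECOND-ORDER EXPANSIONS FOR PRIMAL-DUAL GRADIENT STRUCTURED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mifflin and Sagastizábal showed that a function with primal-dual gradient structure has second-order expansions, one for each parameter $y\in\mathbb R^n$, along the trajectory of any primal feasible basic index set. We prove this theorem, under the same assumptions, without multiplier functions. Their explicit gradient and Hessian formulas, which are no longer needed for the expansions, then follow together from one Taylor expansion with constant multipliers.

**Key words.** $\mathcal{VU}$-decomposition, $\mathcal U$-Hessian, second-order expansion, nonsmooth analysis.

**AMS subject classifications.** Primary: 49J52, 90C31; Secondary: 58C20

## 1. Introduction and motivation

Many nonsmooth functions are assembled from smooth pieces and behave smoothly along sets where several pieces agree. Primal-dual gradient (`pdg`) structure describes this situation. Mifflin and Sagastizábal introduced it for convex functions in [7] and extended it to lower semicontinuous functions in [8].

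The principal result of [8] is Theorem 5.2 there. It expands a `pdg`-structured function to second order along the trajectory of a primal feasible basic index set. The function need not be convex or regular, the index set need not be transversal, and the parameter $y$ need not be a subgradient.

The only earlier proof that we know at this generality is the one in [8]. It has four preparatory stages, each of which refers to [7] for its argument:

- generators for the subspace $\mathcal V$ (Lemma 2.1);
- the trajectory and a formula for its Jacobian (Theorem 4.2);
- multiplier functions along the trajectory (Theorem 4.5);
- the gradient and Hessian of a primal-dual function $L_K$ in terms of these multipliers (Theorem 5.1).

Taylor's theorem is then applied to $L_K$.

We keep this last step and remove most of the preparation. The step requires only that $L_K$ be $C^2$ and that its value and gradient at $0$ be known. These facts follow at once because the trajectory is $C^2$ and tangent to $\mathcal U$. So the third and fourth stages drop out, and the first two shrink to a few lines each. The complete proof consists of Lemmas 2.1 and 3.1 and Theorem 4.1 below.

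So that no information is lost, we also prove the explicit formulas of [8, Theorem 5.1], at every point of the trajectory near the base point. Here we borrow a classical idea: expand a Lagrangian with fixed multipliers along feasible points, as in the textbook proof of second-order necessary conditions [10, Theorem 12.5]. We choose the multipliers to reproduce the parameter $y$ rather than to make the Lagrangian stationary. The gradient and Hessian can then be read off together. No multiplier is differentiated, and no second derivative of the trajectory is computed.

The function $L_K$ is modeled on the $\mathcal U$-Lagrangian of [4]. Miller and Malick [9] connect the Hessian of the $\mathcal U$-Lagrangian with Riemannian Newton and SQP methods for convex functions that are partly smooth in the sense of [5]. More recent work computes second subderivatives [2] and $\mathcal U$-Hessians [6] of partly smooth functions under prox-regularity and relative interior conditions. Partial smoothness includes regularity, so these settings do not contain the present one, and we use none of these results.

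Section 2 recalls the structure and Section 3 constructs the trajectories. The expansions are proved in Section 4 and the explicit formulas in Section 5. The definitions and the results being reproved are those of [8].

Gradients are columns, and $JF$ denotes the Jacobian of a map $F$. We use two results from calculus; see, for example, [3].

**(I)** *Implicit function theorem.* Let $F(u,v)\in\mathbb R^k$ be $C^2$ near $(0,0)\in\mathbb R^m\times\mathbb R^k$. Suppose that $F(0,0)=0$ and that the Jacobian with respect to $v$ is invertible at $(0,0)$. Then there are an open ball $\Omega$ about $0$, a neighborhood $W$ of $0$ and a $C^2$ map $v:\Omega\to W$ such that, for each $u\in\Omega$, $v(u)$ is the only zero of $F(u,\cdot)$ in $W$.

**(T)** *Taylor's theorem, with uniqueness.* Let $p$ be $C^2$ near $a$. A vector $b$ and a symmetric matrix $H$ satisfy
$$p(a+d)=p(a)+b^\top d+\tfrac12d^\top Hd+o(|d|^2)$$
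if and only if $b=\nabla p(a)$ and $H=\nabla^2p(a)$.

## 2. Structure and subspaces

Let $f:\mathbb R^n\to\bar{\mathbb R}$ be lower semicontinuous. Where $f(x)$ is finite, the Clarke subdifferential $\bar\partial f(x)$ consists of the vectors $g$ for which $(g,-1)$ lies in the Clarke normal cone to $\operatorname{epi}f$ at $(x,f(x))$; see [1], [11].

### 2.1. `pdg` structure

The data are functions $f_0,\dots,f_{m_1}$ and $\varphi_1,\dots,\varphi_{m_2}$ that are $C^2$ on a ball $B(\bar x)$ about $\bar x$, a set $\mathcal P\subseteq B(\bar x)$, and a closed convex set $\Delta$ of vectors $\alpha=(\alpha_0,\dots,\alpha_{m_1+m_2})$. They give $f$ a *`pdg` structure at $\bar x$ relative to $\mathcal P$* when the following conditions hold.

(i) The set of points of $B(\bar x)$ where every $f_i$ equals $f$ and every $\varphi_\ell$ vanishes contains $\bar x$ and is contained in $\mathcal P$.

(ii) The set $\Delta$ has three properties:

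- (a) for $\alpha\in\Delta$, the entries $\alpha_0,\dots,\alpha_{m_1}$ are nonnegative and sum to $1$;
- (b) $\Delta$ contains the unit vectors of the coordinates $0,\dots,m_1$;
- (c) for each $\ell=1,\dots,m_2$, some $\alpha^\ell\in\Delta$ has $\alpha^\ell_{m_1+\ell}$ as its only nonzero entry among the last $m_2$.

(iii) For $x\in\mathcal P$, the value $f(x)$ is one of the $f_i(x)$, and $\bar\partial f(x)$ is the set of vectors
$$\sum_{i=0}^{m_1}\alpha_i\nabla f_i(x)+\sum_{\ell=1}^{m_2}\alpha_{m_1+\ell}\nabla\varphi_\ell(x),\qquad\alpha\in\Delta,\tag{2.1}$$
such that $\alpha_i=0$ whenever $f_i(x)\ne f(x)$, and $\alpha_{m_1+\ell}=0$ whenever $\varphi_\ell(x)\neq0$.

By (i), the last two restrictions are void at $\bar x$. Thus every $\alpha\in\Delta$ gives a subgradient at $\bar x$ through (2.1).

### 2.2. The $\mathcal U$-gradient

Let $\mathcal V$ be the span of all differences of elements of $\bar\partial f(\bar x)$, and let $\mathcal U:=\mathcal V^\perp$. As in [8], we take $\dim\mathcal U\ge1$. Let the columns of $\bar U$ be an orthonormal basis of $\mathcal U$. Then $\bar U^\top g$ has the same value for all $g\in\bar\partial f(\bar x)$. This value is the *$\mathcal U$-gradient* $\bar g_{\mathcal U}$.

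**LEMMA 2.1.** *For a `pdg` structure at $\bar x$,*
$$\bar U^\top\nabla f_i(\bar x)=\bar g_{\mathcal U}\quad(0\le i\le m_1),\qquad \bar U^\top\nabla\varphi_\ell(\bar x)=0\quad(1\le\ell\le m_2).$$

*Proof.* By (ii)(b), each $\nabla f_i(\bar x)$ is a subgradient, which gives the first equality. Now apply $\bar U^\top$ to the subgradient given by $\alpha^\ell$. By (ii)(a) and (ii)(c), the result is
$$\bar g_{\mathcal U}=\bar g_{\mathcal U}+\alpha^\ell_{m_1+\ell}\,\bar U^\top\nabla\varphi_\ell(\bar x),$$
with $\alpha^\ell_{m_1+\ell}\ne0$. ∎

**Example 2.2.** On $\mathbb R^2$ let $f=\max\{f_0,f_1\}$, where
$$f_0(x)=3x_1^2-x_2,\qquad f_1(x)=-5x_1^2+x_2.$$
These are two of the pieces of the function in [5, Section 7] and [8, Example 3.3]. They give a `pdg` structure at $\bar x=0$, with $m_2=0$, $\mathcal P=B(\bar x)$ and $\Delta$ the unit simplex. Here $\bar\partial f(0)=\{0\}\times[-1,1]$, $\bar U=(1,0)^\top$ and $\bar g_{\mathcal U}=0$.

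## 3. Basic index sets and their trajectories

Let $K=K_f\cup K_\varphi$, where $0\in K_f\subseteq\{0,\dots,m_1\}$ and $K_\varphi\subseteq\{m_1+1,\dots,m_1+m_2\}$. Put $k:=|K|-1$. Define $c:B(\bar x)\to\mathbb R^k$ by its components
$$c_i:=f_i-f_0\quad(0\ne i\in K_f),\qquad c_i:=\varphi_{i-m_1}\quad(i\in K_\varphi),$$
and let $\bar V:=Jc(\bar x)^\top$. Condition (i) and Lemma 2.1 give
$$c(\bar x)=0,\qquad \bar U^\top\bar V=0.\tag{3.1}$$

The set $K$ is *basic* if the vectors $(\nabla f_i(\bar x),1)$, $i\in K_f$, and $(\nabla\varphi_{i-m_1}(\bar x),0)$, $i\in K_\varphi$, are linearly independent. Subtracting $(\nabla f_0(\bar x),1)$ from the other vectors of the first group shows that this holds exactly when $\bar V$ has independent columns.

We do not require these columns to span $\mathcal V$; that is, $K$ need not be transversal. We also allow $K=\{0\}$. In that case vectors in $\mathbb R^k$ are empty, products involving them are zero, and the next lemma is trivial.

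**LEMMA 3.1.** *Let $K$ be a basic index set of a `pdg` structure at $\bar x$. For $u$ in an open ball $\Omega$ about $0\in\mathbb R^{\dim\mathcal U}$, the equation $c(\bar x+\bar Uu+\bar Vv)=0$ has a unique solution $v=v_K(u)$ near $0$. The map $v_K$ is $C^2$, and*
$$v_K(0)=0,\qquad Jv_K(0)=0.$$

*Proof.* At $(u,v)=(0,0)$ the equation holds, and its Jacobian in $v$ is the invertible matrix $\bar V^\top\bar V$. So (I) gives a $C^2$ solution with $v_K(0)=0$. Differentiating the equation at $u=0$ gives
$$\bar V^\top\bar U+\bar V^\top\bar V\,Jv_K(0)=0.$$
The first term vanishes by (3.1), so $Jv_K(0)=0$. ∎

The *trajectory* of $K$ is
$$\chi(u):=\bar x+\bar Uu+\bar Vv_K(u).$$
It is $C^2$, with $\chi(0)=\bar x$ and $J\chi(0)=\bar U$. Since $c\circ\chi=0$, the functions $f_i$, $i\in K_f$, coincide along it.

The set $K$ is *primal feasible* if, for all small $u$, the point $\chi(u)$ lies in $\mathcal P$ and this common value is $f(\chi(u))$. We then shrink $\Omega$ so that
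$$f\circ\chi=f_0\circ\chi\quad\text{and}\quad c\circ\chi=0\quad\text{on }\Omega.\tag{3.2}$$

**Example (continuation of Example 2.2).** For $K=\{0,1\}$ we have $c(x)=2x_2-8x_1^2$ and $\bar V=(0,2)^\top$. Hence $v_K(u)=2u^2$ and $\chi(u)=(u,4u^2)^\top$. This set is primal feasible, with $f(\chi(u))=-u^2$.

## 4. Primal-dual functions; expansions without multipliers

For a primal feasible basic index set $K$, the *primal-dual function* and the *basic $\mathcal U$-Hessian* are
$$L_K(u;z):=f(\chi(u))-z^\top v_K(u),\qquad \bar H_K:=\nabla^2L_K(0;0).$$
Here $z\in\mathbb R^k$, and derivatives of $L_K$ are taken in $u$. The next statement contains [8, Theorem 5.2].

**THEOREM 4.1.** *Suppose that $f$ has `pdg` structure at $\bar x$ relative to $\mathcal P$, and that $K$ is a primal feasible basic index set. For every $z$, the function $L_K(\cdot\,;z)$ is $C^2$ on $\Omega$, with $L_K(0;z)=f(\bar x)$ and $\nabla L_K(0;z)=\bar g_{\mathcal U}$. Moreover, the following hold as $u\to0$.*

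(i) *For every $y\in\mathbb R^n$,*
$$f(\chi(u))=f(\bar x)+\bar g_{\mathcal U}^\top u+y^\top\bar Vv_K(u)+\tfrac12u^\top\nabla^2L_K(0;\bar V^\top y)\,u+o(|u|^2).$$

(ii) *For every $\bar g\in\bar\partial f(\bar x)$, with $d:=\chi(u)-\bar x$,*
$$f(\chi(u))=f(\bar x)+\bar g^\top d+\tfrac12d^\top\bar U\,\nabla^2L_K(0;\bar V^\top\bar g)\,\bar U^\top d+o(|d|^2).$$

(iii) *When $\bar V^\top y=0$, the expansion in* (i) *becomes*
$$f(\chi(u))=f(\bar x)+\bar g_{\mathcal U}^\top u+\tfrac12u^\top\bar H_Ku+o(|u|^2).$$

*Proof.* By (3.2), $L_K(\cdot\,;z)=f_0\circ\chi-z^\top v_K$. This function is $C^2$, and its value at $0$ is $f(\bar x)$. By the chain rule and Lemmas 3.1 and 2.1,
$$\nabla L_K(0;z)=\bar U^\top\nabla f_0(\bar x)-Jv_K(0)^\top z=\bar g_{\mathcal U}.$$
Hence (T) gives
$$f(\chi(u))-z^\top v_K(u)=f(\bar x)+\bar g_{\mathcal U}^\top u+\tfrac12u^\top\nabla^2L_K(0;z)\,u+o(|u|^2).$$
Taking $z=\bar V^\top y$ proves (i) and (iii).

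For (ii), take $y=\bar g$. Since $d=\bar Uu+\bar Vv_K(u)$, we have $\bar g^\top d=\bar g_{\mathcal U}^\top u+\bar g^\top\bar Vv_K(u)$. Also $u=\bar U^\top d$ by (3.1), and so $|u|\le|d|$. Substituting these relations into (i) gives (ii). ∎

**Remark 4.2.** The ball $\Omega$ does not depend on $y$. The remainder in (i) is exactly $r_0(u)-y^\top\bar Vr(u)$, where $r_0$ and $r$ are the second-order Taylor remainders of $f_0\circ\chi$ and $v_K$ at $0$. Its absolute value is therefore at most $(1+|\bar V^\top y|)\,\varepsilon(u)|u|^2$, where $\varepsilon$ does not depend on $y$ and $\varepsilon(u)\to0$ as $u\to0$.

The necessary conditions of [8, Corollary 5.3] follow directly.

**COROLLARY 4.3.** *Suppose that $f$ has `pdg` structure at a local minimizer $\bar x$. Then $0\in\bar\partial f(\bar x)$, and $\bar H_K$ is positive semidefinite for each primal feasible basic index set $K$.*

*Proof.* For $(x,\beta)\in\operatorname{epi}f$ with $x$ near $\bar x$, the inner product of $(0,-1)$ with $(x-\bar x,\beta-f(\bar x))$ is nonpositive. So $(0,-1)$ is a regular normal to the epigraph, hence a Clarke normal. Thus $0\in\bar\partial f(\bar x)$ and $\bar g_{\mathcal U}=0$. For fixed $w$, Theorem 4.1(iii) now gives
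$$0\le f(\chi(tw))-f(\bar x)=\tfrac12t^2\,w^\top\bar H_Kw+o(t^2)$$
for small $t$. Divide by $t^2$ and let $t\to0$. ∎

**Example (continuation of Example 2.2).** Here $\bar V^\top y=2y_2$ and $L_K(u;2y_2)=-(1+4y_2)u^2$. The expansion in (i) is exact:
$$-u^2=4y_2u^2+\tfrac12(-2-8y_2)u^2.$$
Since $\bar H_K=-2$, the origin is not a local minimizer.

## 5. Explicit derivatives from constant multipliers

The proof of the expansion theorem is complete. We now express the derivatives of $L_K$ through the structure functions. Throughout this section, $K$ is a primal feasible basic index set.

### 5.1. Choice of multipliers

For $\lambda\in\mathbb R^k$ let
$$p_\lambda:=f_0+\lambda^\top c=\sum_{i\in K_f}\alpha_if_i+\sum_{i\in K_\varphi}\alpha_i\varphi_{i-m_1},$$
where $\alpha_i=\lambda_i$ for $i\ne0$ and $\alpha_0=1-\sum_{0\ne i\in K_f}\lambda_i$. Each family $(\alpha_i)_{i\in K}$ with $\sum_{i\in K_f}\alpha_i=1$ arises from exactly one $\lambda$. By (3.2),
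$$f\circ\chi=p_\lambda\circ\chi\quad\text{on }\Omega,\text{ for every }\lambda.\tag{5.1}$$

We use the freedom in $\lambda$ to prescribe $\bar V^\top\nabla p_\lambda$ at one point. Put $V(u):=Jc(\chi(u))^\top$. The matrix $\bar V^\top V(u)$ is continuous in $u$ and invertible at $0$, so we may shrink $\Omega$ to make it invertible throughout. For $u\in\Omega$ and $z\in\mathbb R^k$, the linear equation
$$\bar V^\top\nabla p_\lambda(\chi(u))=z\tag{5.2}$$
then has the unique solution
$$\lambda=(\bar V^\top V(u))^{-1}\bigl(z-\bar V^\top\nabla f_0(\chi(u))\bigr).$$
When $z=\bar V^\top y$, the corresponding $\alpha_i$ are the multipliers $\alpha_i(u)$ of [8, Theorem 4.5]. For this $\lambda$, define
$$g_K(u;z):=\nabla p_\lambda(\chi(u))=\sum_{i\in K_f}\alpha_i\nabla f_i(\chi(u))+\sum_{i\in K_\varphi}\alpha_i\nabla\varphi_{i-m_1}(\chi(u)),$$
$$M_K(u;z):=\nabla^2p_\lambda(\chi(u))=\sum_{i\in K_f}\alpha_i\nabla^2f_i(\chi(u))+\sum_{i\in K_\varphi}\alpha_i\nabla^2\varphi_{i-m_1}(\chi(u)).$$

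### 5.2. Gradient and Hessian

Item (i) of [8, Theorem 5.1] states that $L_K(u;0)=p_\lambda(\chi(u))$, which is a case of (5.1). The remaining assertions of that theorem are contained in Theorem 4.1 and the next result.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.1, for all $u\in\Omega$ and $z\in\mathbb R^k$,*
$$\nabla L_K(u;z)=\bar U^\top g_K(u;z),\qquad \nabla^2L_K(u;z)=J\chi(u)^\top M_K(u;z)\,J\chi(u).$$
*In particular, $\nabla^2L_K(0;z)=\bar U^\top M_K(0;z)\,\bar U$.*

*Proof.* Fix $u$ and $z$. This fixes $\lambda$, $g:=g_K(u;z)$ and $M:=M_K(u;z)$. For small $h$, put
$$e:=v_K(u+h)-v_K(u),\qquad d:=\chi(u+h)-\chi(u).$$
By (5.1), and by (T) applied to $p_\lambda$ at $\chi(u)$,
$$L_K(u+h;z)-L_K(u;z)=g^\top d-z^\top e+\tfrac12d^\top Md+o(|d|^2).$$
We have $d=\bar Uh+\bar Ve$, and $\bar V^\top g=z$ by (5.2). Therefore $g^\top d-z^\top e=g^\top\bar Uh$ exactly. In the remaining terms, substitute $d=J\chi(u)h+o(|h|)$. This gives
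$$L_K(u+h;z)-L_K(u;z)=(\bar U^\top g)^\top h+\tfrac12h^\top J\chi(u)^\top MJ\chi(u)\,h+o(|h|^2).$$
The function $L_K(\cdot\,;z)$ is $C^2$ and the displayed matrix is symmetric. Both formulas follow from the uniqueness in (T). Finally, $J\chi(0)=\bar U$. ∎

**Remark 5.2.** No formula for $J\chi(u)$ at $u\ne0$ was needed. If one is wanted, differentiate $c\circ\chi=0$ to get $V(u)^\top(\bar U+\bar VJv_K(u))=0$. Solving for $Jv_K(u)$ gives the expression in [8, Theorem 4.2]:
$$J\chi(u)=\bar U-\bar V(V(u)^\top\bar V)^{-1}V(u)^\top\bar U.$$

**Example (conclusion of Example 2.2).** At $u=0$, equation (5.2) reads $-2+4\lambda=2y_2$. Thus $\lambda=(1+y_2)/2$ and
$$p_\lambda(x)=-(1+4y_2)x_1^2+y_2x_2.$$
Theorem 5.1 gives $\nabla^2L_K(0;2y_2)=-2-8y_2$, in agreement with Section 4. When $|y_2|>1$, the vector $y$ is not a subgradient and one multiplier is negative. This causes no difficulty, because (5.1) holds for every $\lambda$.

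## 6. Conclusion

For a `pdg`-structured function and a primal feasible basic index set, the expansions of [8] rest on three facts. The function agrees with $f_0$ along the trajectory, the trajectory is $C^2$ and tangent to $\mathcal U$, and $\nabla f_0(\bar x)$ is a subgradient. The parameter $y$ can be arbitrary because $y^\top\bar Vv_K(u)$ has zero value and zero gradient at $u=0$.

Multipliers serve only to write the derivatives of $L_K$ explicitly, and for that purpose they can be held constant.

We have not reproved the links to epi-derivatives and partial smoothness in [8, Sections 6 and 7]. The results above supply the expansions and derivative formulas that those sections use.
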